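\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{contribution}{Contribution}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\beta^\star}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\bB}{\mathbf B}
\newcommand{\Mom}{\textup{(Mom)}}
\newcommand{\Ind}{\textup{(Ind)}}
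\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\sgn}{sign}

\title{Sorting and Differencing in Single-Index Models:\\ Optimal Robust Recovery in Near-Linear Time with an Unknown Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the index of a Gaussian single-index model when the noise is heavy-tailed and an adversary rewrites an $\epsilon$ fraction of the covariates and responses. For known smooth links with positive expected squared convexity, Das, Chatterjee and Batra (2026) obtained error $O(\sigma\sqrt\epsilon)$ in near-linear time and asked for the optimal rate. We determine it. In their noise model, with conditional variance $\sigma^2$ and conditional fourth moment $K^4$, we achieve error $O(\sigma\sqrt{d/n}+\min\{\sigma\sqrt\epsilon,K\epsilon^{3/4}\})$, up to lower-order terms, in time $\tilde O(nd)$. We prove a matching minimax lower bound for $K\ge2\sigma$. If the noise is independent of the covariates, the contamination term improves to $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$, where $\sigma$ is now a quantile and no moment is needed. Any improvement of this term would also improve robust Gaussian mean estimation. The algorithm knows neither the link nor the noise level, and it needs no convex basin and no second derivative. Finally, among locally Lipschitz links with eight moments, we characterize those that can be learned from $\tilde O(d)$ samples under every noise law of the model: one of four explicit Gaussian integrals must be nonzero. Otherwise, some noise law forces statistical query algorithms to use $\Omega(d^{3/2})$ samples.
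\end{abstract}

\section{Introduction}
In a Gaussian single-index model (SIM), a covariate $X\sim\mathcal N(0,\Id_d)$ influences the mean of the response through one hidden direction:
\begin{equation}\label{eq:sim}
Y=f(X^\top\bs)+\zeta,\qquad\|\bs\|=1.
\end{equation}
Different links $f$ give linear regression, phase retrieval, or a neuron with activation ReLU, GeLU or Swish. We want to estimate $\bs$ from $n$ samples when the noise $\zeta$ has heavy tails and $\epsilon n$ samples have been replaced by an adversary.

For linear regression, the filtering methods of algorithmic robust statistics \cite{DKKLMS} give error nearly linear in $\epsilon$ when the noise is independent of $X$ \cite{DKS19,CAT,PJL}. For non-monotonic links the known rates are much slower. Buna and Rebeschini \cite{BR} and Das and Batra \cite{DB} obtained $O(\sigma\sqrt\epsilon)$ for phase retrieval. Das, Chatterjee and Batra \cite{DCB} reached this error in near-linear time for a large class of known, twice differentiable links. They showed that the squared loss is convex on a ball of constant radius around $\bs$, and that robust PCA lands in this ball when the \emph{expected squared convexity} $\mathrm{ESC}=\E[f'(Z)^2+f(Z)f''(Z)]$, $Z\sim\mathcal N(0,1)$, is positive. They posed two problems: to close the gap between $\sigma\sqrt\epsilon$ and the optimal error, and to characterize the links that allow efficient robust recovery.

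\begin{question}
What is the smallest error achievable for a non-monotonic SIM under strong contamination and heavy-tailed noise? For which links can it be achieved with near-linear time and samples?
\end{question}

\textbf{Our Contributions:} The answer depends on whether the noise may depend on the covariates, as it may in \cite{DCB}. We treat both cases with one algorithm.

\begin{theorem}[Optimal Robust Recovery in Near-Linear Time, Informal]
Suppose that the unknown link satisfies Assumptions \ref{as:link} and \ref{as:detect}, and that $\epsilon$ is below a constant. There is an $\tilde O(nd)$-time algorithm that recovers $\bs$, up to sign and with high probability, with the following error.
\begin{itemize}
\item In the noise model of \cite{DCB}, the error is $O(K\epsilon^{3/4})$ from $\tilde O(d/\epsilon^{3/2})$ samples. This rate is minimax optimal as $\epsilon\to0$.
\item For independent noise, the error is $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$ from $\tilde O(d/\epsilon^2)$ samples.
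\end{itemize}
\end{theorem}

Every link covered by the main theorem of \cite{DCB} satisfies our assumptions. So do ReLU, $|z|$ and $\cos z$, which it does not cover. The first bound uses no more samples than \cite{DCB} uses to reach $\sigma\sqrt\epsilon$, up to logarithmic factors.

\subsection{Technical Overview}
Robust gradient descent has error $\sigma\sqrt\epsilon$ in \cite{DCB} because it uses only an upper bound on the covariance of the gradient. To do better by filtering, we need a statistic whose second-moment matrix is nearly a multiple of the identity. For the error to be proportional to the noise level, the statistic must also cancel $f(X^\top\bs)$, although $f$ is unknown.

Let $b$ be a unit vector within distance $\rho$ of $\bs$. We sort the samples by $X^\top b$ and subtract neighbours. This cancels the link up to $O(\rho)$. The sorting leaves the covariates orthogonal to $b$ exactly Gaussian, and one corrupted sample changes only a bounded number of neighbouring pairs.

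\begin{contribution}
On a window $I$ of values of $X^\top b$, the correlation between response differences and covariate differences is approximately $c_I(\bs-b)$ for a scalar $c_I$. For some window in a fixed finite family, $c_I$ is bounded away from zero (Theorem \ref{thm:lin}). This takes the place of the convex basin, and the only smoothness it needs is a Lipschitz bound on one interval.
\end{contribution}

We estimate this correlation with a bounded score and a fast filter. Evaluating it at two nearby points reveals $c_I$, so a secant step halves the error bound. The adversary sees the whole sample, so even with sample splitting an iterate need not be independent of later batches. We instead round each iterate to a lattice that has only $e^{O(d)}$ points within the current distance of $\bs$. A union bound then lets us reuse all the data at every step.

\begin{contribution}
A spectral start followed by $O(\log n)$ secant steps gives the rates above, with statistical error $\sigma\sqrt{d/n}$ (Theorem \ref{thm:main}). The running time contains no power of $1/\epsilon$, and the tolerated contamination does not shrink as $\sigma\to0$.
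\end{contribution}

Noise that depends on $X$ can hide a shift of the conditional mean in a rare event. It can also disturb every statistic of $Y$ other than its first two conditional moments. These two facts lead to lower bounds.

\begin{contribution}
Our rate is minimax optimal in the model of \cite{DCB}; in particular, $\tilde O(\sigma\epsilon)$ is impossible there (Theorem \ref{thm:minimax}). In that model, our condition that $f$ or $f^2$ correlate with $z$ or $z^2-1$ is necessary for statistical query algorithms with near-linear sample size (Theorem \ref{thm:sq}).
\end{contribution}

\subsubsection{Related Work}
The closest work is \cite{DCB}. We keep its model and its two-stage plan of spectral initialization and local refinement. For the identity link and independent noise, Pensia, Jog and Loh \cite{PJL} proved the rate $\sigma\epsilon\sqrt{\log(1/\epsilon)}$ in polynomial time. The nearly linear time regression algorithm of \cite{CAT} has error $\sigma\epsilon\log(1/\epsilon)$ for sub-Gaussian noise. Appendix \ref{app:lit} contains a fuller comparison.

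Several ingredients come from earlier work. Yatchew \cite{Yat} sorted and differenced to remove the nonparametric part of a partially linear model, and \cite{PJL} symmetrized noise by taking differences. Our use of Stein's identity is a form of average derivative estimation \cite{HS}. Spectral methods with transformed labels are studied in \cite{MM,DPLB}. The sine score goes back to Andrews \cite{And}, and our adaptation to the noise level is in the spirit of Lepski's method \cite{Lep}. The filter in Lemma \ref{lem:filter} combines random removal \cite{DK} with the matrix potential methods of \cite{DHL,JLT,DKPP}. We claim no novelty for it, and we prove it only to have the exact form that we need.

\subsection{Organization of the paper}
Section \ref{sec:prelim} gives the model and two tools. Section \ref{sec:lin} describes the local linearization, and Section \ref{sec:alg} turns it into an algorithm. Section \ref{sec:lb} contains the lower bounds, and Section \ref{sec:disc} lists what remains open. Proofs not given in the text are in the appendices.

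\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\dist(u,v)=\min\{\|u-v\|,\|u+v\|\}$. Let $Z=X^\top\bs$, $H_1(z)=z$ and $H_2(z)=z^2-1$. The standard normal density is $\varphi$, and $\clip_\tau$ is the projection onto $[-\tau,\tau]$. For a unit vector $b$, let $P_b=\Id_d-bb^\top$. Throughout, $d\ge2$, $n\ge3$, $\epsilon,\delta\in(0,1/2)$, and
\[
\bar d=d+\log\frac{\log n}{\delta},\qquad\nu=\sqrt{\bar d/n},\qquad\eta=\epsilon+\nu^2 .
\]
Running times count operations on real numbers, and $\tilde O$ hides polylogarithmic factors.

\medskip\noindent\textbf{Problem Setup.}
\begin{definition}[Strong Adversarial Contamination]
An adversary sees $n$ independent clean samples $(X_i,Y_i)$ and replaces at most $\epsilon n$ of them by arbitrary points. The algorithm receives the resulting points $(x_i,y_i)$ in any order.
\end{definition}

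\begin{definition}[The Model]\label{def:model}
The clean samples follow \eqref{eq:sim}, with noise in one of two classes.
\begin{itemize}
\item[] \Mom\quad For some $q>2$: $\ \E[\zeta\mid X]=0$, $\ \E[\zeta^2\mid X]=\sigma^2$ and $\E[|\zeta|^q\mid X]\le K^q$. The conditional law may otherwise depend on all of $X$.
\item[] \Ind\quad $\zeta$ is independent of $X$, and $\PP(|\zeta|>4\sigma)\le1/16$.
\end{itemize}
\end{definition}

The model of \cite{DCB} is \Mom\ with $q=4$ and equality in the last condition. Class \Ind\ contains all independent noise with $\E\zeta^2\le\sigma^2$, and also Cauchy noise. Since $f$ is unknown, $\|\bs\|=1$ is only a normalization. For the same reason the sign of $\bs$ is not identifiable: the pair $(f(-\,\cdot),-\bs)$ gives the same data and satisfies the same assumptions.

\begin{assumption}\label{as:link}
For constants $A,L\ge1$, we have $\E f(Z)^8\le L^8$, the link is $L$-Lipschitz on $[-A-1,A+1]$, and $\max_{[-A,A]}f-\min_{[-A,A]}f\ge1/L$.
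\end{assumption}

Every non-constant locally Lipschitz link with eight Gaussian moments satisfies this for some $A$ and $L$. The next assumption is used only for the warm start. Put
\[
\Lambda(f)=\max_{j,l\in\{1,2\}}\bigl|\E[f(Z)^jH_l(Z)]\bigr| .
\]

\begin{assumption}\label{as:detect}
Let $L_0$ be a positive integer. Under \Mom, $\Lambda(f)\ge1/L_0$ and $K\le L_0$. Under \Ind, $|\E[e^{\mathrm i\omega Y}H_l(Z)]|\ge1/L_0$ for some $l\in\{1,2\}$ and some $\omega\in\Omega:=\{1/L_0,2/L_0,\dots,L_0\}$.
\end{assumption}

\begin{remark}\label{rem:esc}
By Stein's identity, $2\,\mathrm{ESC}=\E[f(Z)^2H_2(Z)]$. Thus \cite{DCB} requires one of the four integrals in $\Lambda(f)$ to be positive, whereas we allow any of them to be nonzero. Eight moments of $f$ are also needed in \cite{DCB}, through its hypercontractivity constant.
\end{remark}

\begin{remark}\label{rem:ge}
The \emph{generative exponent} of $(Z,Y)$ is the least degree $l\ge1$ of a Hermite polynomial with $\E[H_l(Z)\mid Y]\ne0$ \cite{DPLB}. By uniqueness and continuity of Fourier transforms, the \Ind\ condition holds for some $L_0$ exactly when this exponent is at most two. If $\Lambda(f)>0$, it holds with $L_0$ depending only on $f$ and an upper bound on $\sigma$. Indeed, $|\E e^{\mathrm i\omega\zeta}|\ge1/2$ for $\omega\le1/(8\sigma)$, and
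$\E[e^{\mathrm i\omega f}H_l]=\mathrm i\omega\E[fH_l]-\frac{\omega^2}2\E[f^2H_l]+O(\omega^3)$.
\end{remark}

\subsection{Tools}
Both lemmas are proved in Appendix \ref{app:tools}.

\begin{lemma}[Concentration]\label{lem:conc}
Let $a\ge1$ and $M,\varsigma>0$. Let $G_1,\dots,G_m$, $m\le n$, be independent random vectors in a space of dimension at most $d$. Suppose that for every $j$ and every unit vector $v$, the variable $\xi=\langle G_j,v\rangle$ satisfies
\begin{equation}\label{eq:tail}
\E\xi^2\le a\varsigma^2,\qquad\E\bigl[e^{\xi^2/M^2}\one\{|\xi|>M\}\bigr]\le a\eta .
\end{equation}
Put $\Delta=M\eta+\varsigma\nu$. With probability at least $1-e^{-a\bar d}$, and with $C$ depending only on $a$,
\begin{gather*}
\Bigl\|\frac1n\sum_j(G_j-\E G_j)\Bigr\|\le C\Delta,\qquad
\Bigl\|\frac1n\sum_j(G_jG_j^\top-\E G_jG_j^\top)\Bigr\|\le CM\Delta,\\
\max_{|J|\le a\eta n}\Bigl\|\frac1n\sum_{j\in J}G_jG_j^\top\Bigr\|\le CM^2\eta .
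\end{gather*}
\end{lemma}

For a list $J$ of vectors, write $\Sigma(J)=\frac1n\sum_{g\in J}gg^\top$. Entries of a list count as distinct items even if their values coincide.

\begin{lemma}[Fast filter]\label{lem:filter}
Let $1\le k\le n$, $\gamma>0$ and $s\in\R$. Let $\cG$ be a list of at most $n$ vectors in a space of dimension at most $d$, with
\begin{equation}\label{eq:stable}
\|\Sigma(\cG)-s\Id\|\le\gamma,\qquad\|\Sigma(J)\|\le\gamma\ \text{ for all }J\subseteq\cG\text{ with }|J|\le3k .
\end{equation}
Let $\cG'$ arise from $\cG$ by at most $k$ deletions and $k$ insertions. There is a randomized algorithm $\textsc{Filter}(\cG',k,s,\gamma,\delta')$ that always runs in time $O(nd\operatorname{polylog}(nd/\delta'))$ and returns a sublist $R\subseteq\cG'$. With probability at least $1-\delta'-e^{-k/2}$, all weights $w_g\in[-1,1]$ satisfy
\[
\frac1n\Bigl\|\sum_{g\in R}w_gg-\sum_{g\in\cG}w_gg\Bigr\|\le C\sqrt{\frac{\gamma k}n},\qquad
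\frac1n\Bigl\|\sum_{g\in R}w_ggg^\top-\sum_{g\in\cG}w_ggg^\top\Bigr\|\le C\gamma,
\]
where $C$ is absolute.
\end{lemma}

We combine the two lemmas with $a\ge12$ and $k=\lceil a\eta n/4\rceil$, so that $k\ge3\epsilon n$ and $3k\le a\eta n$. We also use the following consequence of Cauchy--Schwarz. For $\Gamma\sim\mathcal N(0,1)$ and $\eta\le1/e$,
\begin{equation}\label{eq:gtail}
\E\bigl[e^{\Gamma^2/9}\one\{|\Gamma|>3\sqrt{\log(1/\eta)}\}\bigr]\le2\eta .
\end{equation}

\section{Local Linearization of SIMs by Sorting and Differencing}\label{sec:lin}
Set $c_\star=\varphi(A)/(4L(1+A^2))$ and $N_0=\lceil2AL/c_\star\rceil$. Define the family of \emph{windows} and their slopes by
\[
\cI=\bigl\{[-A,-A+2Aj/N_0]:1\le j\le N_0\bigr\},\qquad c_I=\int_If'(z)\varphi(z)\,dz .
\]

\begin{definition}[Neighbouring pairs]\label{def:pairs}
Fix a unit vector $b$, a window $I$ and a scale $\rho>0$. Take the samples with $U_i:=X_i^\top b\in I$ and sort them by $U_i$. A \emph{pair} $p=(i,i')$ consists of two consecutive samples with $|U_i-U_{i'}|\le\rho$. For each pair, put
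\[
D_p=\frac{Y_i-Y_{i'}}{\sqrt2},\qquad\Xi_p=\frac{P_b(X_i-X_{i'})}{\sqrt2}.
\]
The same construction applies to the contaminated data, with ties broken by a fixed rule. For clean data we write $D_p=S_p+N_p$, where $S_p=(f(Z_i)-f(Z_{i'}))/\sqrt2$ and $N_p=(\zeta_i-\zeta_{i'})/\sqrt2$.
\end{definition}

Let $\E_U$ denote expectation given the clean values $U_1,\dots,U_n$. These values determine the clean pairs. Given them, each $\Xi_p$ has law $\mathcal N(0,P_b)$.

\begin{theorem}\label{thm:lin}
Under Assumption \ref{as:link}, $\max_{I\in\cI}|c_I|\ge c_\star$. Moreover, there is $C=C(A,L)$ with the following property. Fix $I\in\cI$, a scale $C\log(n)/n\le\rho\le1/C$, and a unit vector $b$ with $\|b-\bs\|\le\rho$. Then:
\begin{enumerate}
\item[(i)] Every clean pair satisfies $\E_US_p^4\le C\rho^4$.
\item[(ii)] For $1\le\lambda\le n$, with probability at least $1-3e^{-\lambda}$,
\[
\Bigl\|\frac1n\sum_p\E_U[S_p\Xi_p]-c_I(\bs-b)\Bigr\|\le C\rho\bigl(\sqrt\rho+\sqrt{\lambda/n}\bigr).
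\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Given $U_i\in I$, the index $Z_i$ is typically within $O(\rho)$ of $U_i$, where $f$ is Lipschitz. This gives (i). Stein's identity makes $\E_U[S_p\Xi_p]$ nearly a multiple of $P_b\bs\approx\bs-b$. The multiplier is the average of a smoothed derivative of $f$ at the two samples. Almost every sample in the window lies in two pairs, so the sum over pairs is close to an average of independent terms, with mean close to $c_I$. The full proof is in Appendix \ref{app:lin}.
\end{proof}

\section{Near-Linear-Time Robust Recovery of SIMs}\label{sec:alg}

\begin{theorem}[Optimal Robust Recovery]\label{thm:main}
Consider Definition \ref{def:model} under Assumptions \ref{as:link} and \ref{as:detect}. There are constants $C=C(A,L,q)$ and $c=c(A,L,q,L_0)>0$ such that the following holds when $\epsilon+\bar d/n\le c$. Algorithm \ref{alg:main} runs in time $O(nd\operatorname{polylog}(n/\delta))$. With probability at least $1-\delta$, it returns a unit vector $\hat\beta$ with
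\[
\dist(\hat\beta,\bs)\le C\Bigl(\sigma\sqrt{\frac{\bar d}n}+\frac{\log n}n\Bigr)+C\cdot
\begin{cases}
\min\{\sigma\sqrt\epsilon,\ K\epsilon^{1-1/q}\}&\text{under \Mom},\\[2pt]
\sigma\epsilon\sqrt{\log(1/\epsilon)}&\text{under \Ind}.
\end{cases}
\]
The algorithm is given $\epsilon,\delta,A,L,L_0$ and the noise class, including $q$ under \Mom. It is not given $f$, $\sigma$ or $K$.
\end{theorem}

\begin{remark}
Theorem 4.1 of \cite{DCB} has $q=4$. It requires $\epsilon=O(C_4^{-4})$ and $n=\tilde\Omega(C_4^2d/\epsilon^{3/2})$, where $C_4\asymp((\E f(Z)^8)^{1/8}+K)/\sigma$. At that sample size both $\sigma\nu$ and $\log(n)/n\le n^{-1/2}$ are $O(\sigma\epsilon^{3/4})$. Our error is then $O(K\epsilon^{3/4})$, which is $\sigma\sqrt\epsilon$ times the factor $K\epsilon^{1/4}/\sigma$. This factor is bounded throughout their range and tends to zero with $\epsilon$. Their condition also forces $\epsilon=O(\sigma^4)$ at low noise, while our threshold $c$ does not decay with $\sigma$.
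\end{remark}

For a unit vector $x$, let $\rd_\rho(x)$ be the nearest point of the lattice $\frac{\rho}{50\sqrt d}\mathbb Z^d$, rescaled to unit length. Then $\|\rd_\rho(x)-x\|\le\rho/50$. The algorithm uses two large constants $a,a'$ and a small constant $\alpha$. They are chosen in this order and depend only on $(A,L,q)$.

\begin{algorithm}[h]
\caption{Robust recovery by secant steps}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\beta_0\gets\textsc{Init}$ with accuracy $\alpha^2/4$ (Algorithm \ref{alg:init}).
\FOR{$t=0,1,\dots,\lceil\log_2n\rceil$}
\STATE Set $\rho=\rho_t:=2^{-t}\alpha^2$. Pick a unit vector $\beta_t'$ with $\|\beta_t'-\beta_t\|=\rho/2$.
\STATE $b\gets\rd_\rho(\beta_t)$ and $b'\gets\rd_\rho(\beta_t')$.
\STATE For each $I\in\cI$: $m_I\gets\textsc{Score}(b,I,\rho)$ and $m_I'\gets\textsc{Score}(b',I,\rho)$ (Algorithm \ref{alg:score}).
\STATE For each $I\in\cI$: $\hat c_I\gets\langle m_I-m_I',b'-b\rangle/\|b'-b\|^2$.
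\STATE Take the $I$ that maximizes $|\hat c_I|$, and let $\beta_{t+1}$ be $b+m_I/\hat c_I$ rescaled to unit length.
\STATE If this is undefined or $\|\beta_{t+1}-\beta_t\|>\rho/2$, set $\beta_{t+1}\gets\beta_t$.
\ENDFOR
\STATE \textbf{Return} the last iterate.
\end{algorithmic}
\end{algorithm}

\subsection{Warm Start via Filtered Spectral Initialization}
We use a finite family $\cT$ of bounded label transforms. Under \Mom, let $\cT=\{\clip_B(y),\clip_B(y)^2\}$ for a large constant $B$. Under \Ind, let $\cT=\{\cos(\omega y),\sin(\omega y):\omega\in\Omega\}$.

\begin{algorithm}[h]
\caption{\textsc{Init}}\label{alg:init}
\begin{algorithmic}[1]
\STATE Run \textsc{Filter} on the covariates with $k=\Theta(\eta n)$, $s=1$, $\gamma=\Theta(\sqrt{\eta\log(1/\eta)})$ and $\delta'=\delta/8$. Let $R$ index the surviving samples.
\STATE For $T\in\cT$, let $v_T=\frac1n\sum_{i\in R}T(y_i)x_i$ and $\mathbf M_T=\frac1n\sum_{i\in R}T(y_i)(x_ix_i^\top-\Id_d)$.
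\STATE \textbf{Return} the output of the power method on $\mathbf S=\sum_{T\in\cT}(v_Tv_T^\top+\mathbf M_T^2)$, using only matrix--vector products.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:init}
Under Assumptions \ref{as:link} and \ref{as:detect}, for each accuracy $\theta>0$ there is $c=c(\theta,L,q,L_0)>0$ such that the following holds when $\eta\le c$. With suitable constants, \textsc{Init} runs in time $\tilde O(nd)$, and with probability at least $1-\delta/2$ it returns a unit vector $\beta_0$ with $\dist(\beta_0,\bs)\le\theta$.
\end{theorem}

\begin{proof}[Proof Sketch]
Each $v_T$ is close to a multiple of $\bs$, and each $\mathbf M_T$ is close to a multiple of $\bs\beta^{\star\top}$. One of the multipliers is large by Assumption \ref{as:detect}. Since $\mathbf S$ sums squares, we need not know which one, or its sign. See Appendix \ref{app:alg}.
\end{proof}

\subsection{Robust Secant Refinement}
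Define the target error $r_\star$, and a bounded score $\psi$ at scale $\rho$, as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
&$r_\star$&$\tau$&$\psi(t)$\\
\midrule
\Mom&$\sigma\nu+\min\{\sigma\sqrt\eta,K\eta^{1-1/q}\}$&$\alpha\rho/\eta$&$\clip_\tau(t)$\\[2pt]
\Ind&$\sigma\bigl(\nu+\eta\sqrt{\log(1/\eta)}\bigr)$&$\alpha\rho/\bigl(\nu+\eta\sqrt{\log(1/\eta)}\bigr)$&$\tau\sin(t/\tau)$\\
\bottomrule
\end{tabular}
\end{center}
Only the analysis uses $r_\star$. Call $\rho$ \emph{admissible} if
\[
\alpha^{-1}\Bigl(12r_\star+\frac{\log n}n\Bigr)\le\rho\le\alpha^2 .
\]

\begin{algorithm}[h]
\caption{$\textsc{Score}(b,I,\rho)$}\label{alg:score}
\begin{algorithmic}[1]
\STATE Form the pairs of the observed data. Let $\cG'$ list the vectors $\psi(D_p)\Xi_p\in b^\perp$.
\STATE $\hat s\gets\frac1n\sum_p\psi(D_p)^2$.
\STATE Run \textsc{Filter} on $\cG'$ in the space $b^\perp$, with $k=\lceil a\eta n/4\rceil$, $s=\hat s$, $\gamma=a'\alpha^2\rho^2/\eta$ and $\delta'=\delta/(a\log n)$. Call the output $R$.
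\STATE \textbf{Return} $\frac1n\sum_{g\in R}g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:score}
Under Assumption \ref{as:link}, for every sufficiently large $a$ there are $a'$ and $C_1$, depending only on $(a,A,L,q)$, such that the following holds for all sufficiently small $\alpha$ and all $\eta\le\alpha^4$. Let $\rho$ be admissible. There is $\kappa\in[1/2,1]$ such that, for each $I\in\cI$ and each fixed unit vector $b$ with $\|b-\bs\|\le\rho$, the clean sample has the following property with probability at least $1-5e^{-a\bar d}$. Whatever the adversary does,
\begin{equation}\label{eq:oracle}
\|\textsc{Score}(b,I,\rho)-\kappa c_I(\bs-b)\|\le C_1\alpha\rho
\end{equation}
holds with probability at least $1-\delta/(a\log n)-e^{-a\bar d/8}$ over the coins of \textsc{Filter}.
\end{theorem}

\begin{proof}[Proof Sketch]
Given the covariates, $\psi(D_p)$ has mean close to $\kappa S_p$ and second moment close to a constant. The first fact and Theorem \ref{thm:lin} identify the mean of the clean vectors. The second makes them nearly isotropic, so Lemmas \ref{lem:conc} and \ref{lem:filter} apply. See Appendix \ref{app:alg}.
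\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take $c\le\alpha^4$ small enough for Theorem \ref{thm:init} with $\theta=\alpha^2/4$.

\textbf{Union bound.} Let $\mathcal N_\rho^\pm=\{\rd_\rho(x):\|x\|=1,\ \|x\mp\bs\|\le3\rho/4\}$. These sets do not depend on the data, and their points are within $\rho$ of $\pm\bs$. The lattice cubes of the points $x$ lie in a ball of radius $\rho$, whose volume is at most $(2\pi e/d)^{d/2}\rho^d$. Hence $|\mathcal N^\pm_\rho|\le(50\sqrt{2\pi e})^d\le207^d$.

There are at most $4\log n$ scales. Apply Theorem \ref{thm:score} to every admissible $\rho_t$, every $I$ and every $b\in\mathcal N_{\rho_t}^\pm$, using the representation $(f(-\,\cdot),-\bs)$ for $\mathcal N^-_{\rho_t}$. Since $e^{-a\bar d}\le e^{-ad}\delta/\log n$, the clean sample has all these properties except with probability $40|\cI|\,207^de^{-ad}\delta$. This is at most $\delta/4$ for large $a$. The algorithm makes at most $8|\cI|\log n$ calls to \textsc{Score}, each with fresh coins. So, for large $a$ and outside a further event of probability $\delta/4$, \eqref{eq:oracle} holds at every call whose arguments are of the above kind. Assume also that \textsc{Init} succeeds. After changing the representation if necessary, $\|\beta_0-\bs\|\le\rho_0/4$.

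\textbf{Contraction.} Suppose that $\rho=\rho_t$ is admissible and $\|\beta_t-\bs\|\le\rho/4$. Then $b,b'\in\mathcal N_\rho^+$ and $\|b-b'\|\ge\rho/3$. Subtracting \eqref{eq:oracle} at $b$ and at $b'$ gives $|\hat c_I-\kappa c_I|\le6C_1\alpha$ for every $I$. Take $\alpha\le c_\star/(448C_1)$. By Theorem \ref{thm:lin}, the selected window has $|\hat c_I|\ge c_\star/4$. Therefore
\[
\Bigl\|b+\frac{m_I}{\hat c_I}-\bs\Bigr\|=\frac{\|m_I-\hat c_I(\bs-b)\|}{|\hat c_I|}\le\frac{28C_1\alpha\rho}{c_\star}\le\frac\rho{16}.
\]
Rescaling to unit length at most doubles this distance. The step thus has length at most $3\rho/8$ and is accepted, and $\|\beta_{t+1}-\bs\|\le\rho/8=\rho_{t+1}/4$.

\textbf{The remaining steps.} The last scale is at most $\alpha^2/n$, so there is a first inadmissible scale $\rho_{t_*}$. By induction, $\|\beta_{t_*}-\bs\|\le\rho_{t_*}/4$. Step $t$ always has length at most $\rho_t/2$, so
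\[
\|\hat\beta-\bs\|\le\tfrac54\rho_{t_*}\le\frac5{4\alpha}\Bigl(12r_\star+\frac{\log n}n\Bigr).
\]
If $\epsilon\ge\nu^2$, then $\epsilon\le\eta\le2\epsilon$. Otherwise $r_\star\le\sigma(\nu+\sqrt\eta)\le3\sigma\nu$. In both cases the stated bound follows. Each of the $O(\log n)$ calls to \textsc{Score} needs one sort, $O(nd)$ further operations and one filter, which gives the running time.
\end{proof}

\subsection{Applications}
\begin{corollary}
Theorem \ref{thm:main} applies to the Logistic, Tanh, Probit, GeLU, Swish and ReLU links, and to $z^2$, $|z|$ and $\cos z$. Its constants are uniform over \Mom\ noise with fixed $q$ and bounded $K$, and over \Ind\ noise with bounded $\sigma$.
\end{corollary}
\begin{proof}
Assumption \ref{as:link} holds with $A=1$. The first three links are increasing, so $\E[fH_1]>0$. The next three satisfy $f(z)-f(-z)=z$, so $\E[fH_1]=1/2$. For the last three, $\E[fH_2]$ equals $2$, $\sqrt{2/\pi}$ and $-e^{-1/2}$. Thus $\Lambda(f)>0$, and Remark \ref{rem:ge} covers \Ind.
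\end{proof}

When the link is known, as in \cite{DCB}, the sign can be recovered unless $f$ is even.

\begin{corollary}\label{cor:sign}
In Theorem \ref{thm:main} under \Mom, suppose that $f$ is known and is not almost everywhere even. Then, with $c$ depending also on $f$, the same bound holds for $\|\hat\beta-\bs\|$ with probability at least $1-2\delta$, after $O(nd)$ further operations.
\end{corollary}

\section{Lower Bounds}\label{sec:lb}
The proofs for this section are in Appendix \ref{app:lb}. The first bound holds link by link, even if the estimator knows the link and has unlimited time.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $f$ be locally absolutely continuous with $0<\ell^2:=\E f'(Z)^2<\infty$. Let $\sigma>0$, $q>2$ and $K\ge\max\{2,\sqrt q\}\,\sigma$. For every estimator there are an index, a noise law in \Mom\ and an adversary such that, with probability at least $c$,
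\[
\dist(\hat\beta,\bs)\ge c\min\Bigl\{1,\ \frac1\ell\Bigl(\sigma\sqrt{d/n}+\min\{\sigma\sqrt\epsilon,K\epsilon^{1-1/q}\}\Bigr)\Bigr\}.
\]
Here $c>0$ is absolute. The instances giving the contamination term satisfy $\E[|\zeta|^q\mid X]=K^q$ exactly. Under \Ind, the same bound holds with contamination term $\sigma\epsilon$.
\end{theorem}

So, for such links and for constant $\delta$, Theorem \ref{thm:main} is optimal under \Mom\ up to a constant, provided that $d\ge\log\log n$ and the minimax rate exceeds $\log(n)/n$. Under \Ind\ a factor $\sqrt{\log(1/\epsilon)}$ remains. The next result ties this factor to Gaussian mean estimation. For that problem, error $o(\epsilon\sqrt{\log(1/\epsilon)})$ under strong contamination faces a superpolynomial statistical query (SQ) lower bound \cite{DKS17}.

\begin{proposition}\label{prop:red}
Let $0<\sigma\le1$, and let $\mu\in\R^{d-1}$ be unknown with $\|\mu\|\le\sqrt\epsilon$. In time $O(nd)$, an $\epsilon$-contaminated sample from $\mathcal N(\mu,\Id_{d-1})$ can be converted into a $2\epsilon$-contaminated sample from a SIM with a linear link and \Ind\ noise of scale $\sigma$, except with probability $e^{-\epsilon n/6}$. Any estimate of its index with $\dist(\hat\beta,\bs)\le\theta\le1/4$ yields an estimate of $\mu$ with error $O(\theta/\sigma)$.
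\end{proposition}

Finally, the condition $\Lambda(f)>0$ cannot be relaxed, even without contamination.

\begin{theorem}[Necessity of $\Lambda(f)>0$]\label{thm:sq}
Suppose that $f$ is not almost everywhere constant, $\E f(Z)^8<\infty$ and $\Lambda(f)=0$. For every sufficiently large $\sigma$ there is a noise law, depending on $X$ only through $Z$, with
\[
\E[\zeta\mid X]=0,\qquad\E[\zeta^2\mid X]=\sigma^2,\qquad\E[\zeta^4\mid X]=9\sigma^4,
\]
for which $(Z,Y)$ has generative exponent at least three.
\end{theorem}

Theorem 3.2 of \cite{DPLB} gives the following. Fix a law of $(Z,Y)$ with generative exponent $l$, fix $r$, and let $d\to\infty$. An SQ algorithm that makes $d^r$ queries to the oracle $\mathrm{VSTAT}(n)$ and attains constant correlation with $\bs$ must have $n=\Omega(d^{l/2})$. We obtain a dichotomy for the links in Assumption \ref{as:link}. If $\Lambda(f)>0$, then near-linear time and samples suffice for every noise law in the model of \cite{DCB}. If $\Lambda(f)=0$, then some noise law in that model forces $n=\Omega(d^{3/2})$ for SQ algorithms with polynomially many queries.

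\section{Discussion and Future Work}\label{sec:disc}
We have identified the optimal error in the model of \cite{DCB} and attained it in near-linear time without knowledge of the link. Some questions remain.

\textbf{Independent Noise.} Our upper and minimax lower bounds differ by $\sqrt{\log(1/\epsilon)}$. Proposition \ref{prop:red} is evidence that efficient algorithms must pay this factor, but it is not an unconditional proof.

\textbf{Very Small Noise.} The term $\log(n)/n$ comes from the spacing of the sorted samples. It can dominate only when $\sigma<\log(n)/\sqrt{nd}$. We do not know the best rate in that regime for an unknown Lipschitz link.

\textbf{Other Designs and Several Indices.} We use the independence of $X^\top b$ and $P_bX$, which is special to the Gaussian. With several indices, sorting would have to be replaced by a neighbour graph that is stable under corruption.

\textbf{Constants.} We have not optimized the constants, and the contamination threshold given by the proof is small.

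\appendix
\section{Literature Review}\label{app:lit}
The table lists the contamination term for isotropic Gaussian covariates when both covariates and responses are corrupted. Running times are for constant $\epsilon$.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Reference&Link&Noise&Error&Time\\
\midrule
\cite{DKS19}&linear&Gaussian&$\sigma\epsilon\log(1/\epsilon)$&polynomial\\
\cite{CAT}&linear&independent, sub-Gaussian&$\sigma\epsilon\log(1/\epsilon)$&$\tilde O(nd)$\\
\cite{PJL}&linear&independent, heavy-tailed&$\sigma\epsilon\sqrt{\log(1/\epsilon)}$&polynomial\\
\cite{DB}&$z^2$&heavy-tailed&$\sigma\sqrt\epsilon$&polynomial\\
\cite{DCB}&known, $C^2$, $\mathrm{ESC}>0$&\Mom, $q=4$&$\sigma\sqrt\epsilon$&$\tilde O(nd)$\\
\midrule
This paper&unknown, $\Lambda(f)>0$&\Mom, $q>2$&$\min\{\sigma\sqrt\epsilon,K\epsilon^{1-1/q}\}$&$\tilde O(nd)$\\
This paper&unknown, gen.\ exponent $\le2$&\Ind&$\sigma\epsilon\sqrt{\log(1/\epsilon)}$&$\tilde O(nd)$\\
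\bottomrule
\end{tabular}
\end{center}
Awasthi et al.\ \cite{ADKS} obtain error nearly linear in $\epsilon$ for generalized linear models with monotone links and a known likelihood. The exponent $1-1/q$ is familiar from mean estimation and linear regression under moment assumptions \cite{BP,PJL}. Our minimax bound adapts the usual rare-atom construction to exact conditional moments.

When only responses are contaminated, Li, Ruan and Zhang \cite{LRZ} obtain error linear in the contamination level for phase retrieval, and \cite{DGKPX} studies linear regression. These results do not allow corrupted covariates.

\section{Omitted Proofs of Section \ref{sec:prelim}}\label{app:tools}
\subsection{Proof of Lemma \ref{lem:conc}}
We use Bernstein's inequality \cite[Theorem 2.10]{BLM}. If independent variables $V_j$ satisfy $\sum_j\E|V_j|^r\le\frac{r!}2wh^{r-2}$ for all integers $r\ge2$, then $|\sum_j(V_j-\E V_j)|\le\sqrt{2w\lambda}+h\lambda$ with probability at least $1-2e^{-\lambda}$.

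Fix a unit vector $v$ and put $\xi_j=\langle G_j,v\rangle$. For $x\ge1$ we have $x^r\le x^{2r}\le r!\,e^{x^2}$. So \eqref{eq:tail} gives, for integers $r\ge2$,
\begin{gather*}
\E|\xi_j|^r\le aM^{r-2}(\varsigma^2+r!M^2\eta),\qquad
\E\xi_j^{2r}\le aM^{2r-2}(\varsigma^2+r!M^2\eta),\\
\E[\xi_j^{2r}\one\{|\xi_j|>M\}]\le a\,r!\,M^{2r}\eta .
\end{gather*}
The last bound also holds for $r=1$. Apply Bernstein's inequality to $\xi_j$, to $\xi_j^2$ and to $\xi_j^2\one\{|\xi_j|>M\}$, with $\lambda=(a+4)\bar d$. Since $\bar d/n=\nu^2\le\eta$, with probability at least $1-6e^{-\lambda}$,
\[
\Bigl|\frac1n\sum_j(\xi_j-\E\xi_j)\Bigr|\le C\Delta,\quad
\Bigl|\frac1n\sum_j(\xi_j^2-\E\xi_j^2)\Bigr|\le CM\Delta,\quad
\frac1n\sum_j\xi_j^2\one\{|\xi_j|>M\}\le CM^2\eta .
\]
The third inequality gives $\frac1n\sum_{j\in J}\xi_j^2\le(a+C)M^2\eta$ for all $|J|\le a\eta n$ at once. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points, noting that $6\cdot9^de^{-\lambda}\le e^{-a\bar d}$. The norm of a vector or a symmetric matrix is at most twice the corresponding maximum over the net. \qed

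\subsection{Proof of Lemma \ref{lem:filter}}
Call the items of $\cG$ clean. Let $r\ge2$ be an even integer of order $\log d$ with $d^{1/(r+1)}\le2$.

\textbf{The algorithm.} Let $R$ consist of the items of $\cG'$ with $\|g\|^2\le\gamma n$. By \eqref{eq:stable}, this discards no clean item. Repeat the following round $(r+1)\lceil\log\log n\rceil$ times.
\begin{enumerate}
\item Put $\bB=\Sigma(R)-(s-3\gamma)\Id$ and $\mathbf Q=\bB^r/\tr\bB^r$. (Stop if $\bB=0$.) Compute scores $t(g)$ within a factor $2$ of $g^\top\mathbf Qg$ for all $g\in R$.
\item Put $\mathcal H=\{g\in R:t(g)>2\gamma n/k\}$. While the total score of $\mathcal H$ exceeds $20\gamma n$, choose an item of $\mathcal H$ with probability proportional to its score, and remove it from $\mathcal H$ and $R$.
\end{enumerate}
For the scores, take $t(g)=\|\mathbf J\bB^{r/2}g\|^2/\|\mathbf J\bB^{r/2}\|_F^2$, where $\mathbf J$ is a fresh Gaussian matrix with $O(\log(nd/\delta'))$ rows. Apply the Johnson--Lindenstrauss lemma to the vectors $\bB^{r/2}g$ and the columns of $\bB^{r/2}$. It shows that all scores in all rounds are accurate with probability at least $1-\delta'$. A product of $\bB$ with a vector costs $O(nd)$. The removal order in step 2 is obtained by sorting independent exponential variables with rates $t(g)$. This gives the running time. In the analysis, we stop the process at the first inaccurate score.

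\textbf{Few clean items are removed.} The matrix $\mathbf Q$ is positive semidefinite with trace one. By \eqref{eq:stable}, any $k$ or fewer clean items have total score at most $2\gamma n$. Hence $\mathcal H$ contains fewer than $k$ clean items, and their total score is at most $2\gamma n$. Given the past, each removal is therefore clean with probability at most $1/10$. If there are $2k$ removals in total, then at least $k$ of the first $2k$ are clean. By the Azuma--Hoeffding inequality, this has probability at most $e^{-0.64k}$. Outside this event, $|\cG\setminus R|\le3k$ at all times. Then \eqref{eq:stable} gives
\begin{equation}\label{eq:Bsplit}
\gamma\Id\preceq\bB-\Sigma(R\setminus\cG)\preceq4\gamma\Id .
\end{equation}

\textbf{Progress.} Let $\bB_+$ be the matrix after a round, so that $0\preceq\bB_+\preceq\bB$. The surviving inserted items have total score at most $20\gamma n+k\cdot2\gamma n/k=22\gamma n$. With \eqref{eq:Bsplit}, this gives $\tr(\mathbf Q\bB_+)\le48\gamma$. If $(\lambda_j,u_j)$ are the eigenpairs of $\bB_+$, Jensen's inequality gives $u_j^\top\bB^ru_j\ge(u_j^\top\bB u_j)^r\ge\lambda_j^r$. Therefore
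\[
\tr\bB_+^{r+1}\le\tr(\bB_+\bB^r)\le48\gamma\tr\bB^r\le96\gamma\,(\tr\bB^{r+1})^{r/(r+1)},
\]
where the last step is H\"older's inequality. Thus $x=(\tr\bB^{r+1})^{1/(r+1)}/(96\gamma)$ satisfies $x_+\le x^{r/(r+1)}$. Initially $\|\bB\|\le(k+4)\gamma$, so $x\le n$. After the last round, $x\le e$. By \eqref{eq:Bsplit}, $\|\Sigma(R\setminus\cG)\|\le96e\gamma$.

Each of the lists $R\setminus\cG$ and $\cG\setminus R$ has at most $3k$ items and satisfies $\|\Sigma(\cdot)\|\le C\gamma$. This gives the matrix bound. The vector bound follows by Cauchy--Schwarz. \qed

\section{Omitted Proofs of Section \ref{sec:lin}}\label{app:lin}
We prove Theorem \ref{thm:lin}. Constants in this appendix depend only on $A$ and $L$.

\textbf{A window with large slope.} Let $F(x)=\int_{-A}^xf'\varphi$ for $x\in[-A,A]$. Integration by parts gives
\[
f(x)-f(-A)=\frac{F(x)}{\varphi(x)}-\int_{-A}^x\frac{uF(u)}{\varphi(u)}\,du .
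\]
The left side has absolute value at least $1/(2L)$ for some $x$. The right side has absolute value at most $(1+A^2)\sup|F|/\varphi(A)$. Hence $\sup|F|\ge2c_\star$. The function $F$ is $L$-Lipschitz, and the right endpoints of the windows have spacing at most $c_\star/L$. So some window has $|c_I|\ge c_\star$.

\textbf{Reduction to a Lipschitz link.} Let $\bar f=f\circ\clip_{A+1}$. It is $L$-Lipschitz, and the moment bound on $f$ makes it bounded by a constant. Write $W=P_bX$ and $\theta=\|P_b\bs\|\le\rho$. Then
\[
Z=\langle b,\bs\rangle U+\langle P_b\bs,W\rangle,
\]
with $W$ independent of $U$. Condition on $U=u\in[-A,A]$. If $|z|>A+1$, then $z$ is at distance at least $\max\{1,|z|/(A+1)\}$ from the conditional mean of $Z$. So, when $0<2\theta^2(A+1)^2\le1$, the conditional density of $Z$ at such $z$ is at most $\theta^{-1}e^{-1/(4\theta^2)}\varphi(z)\le C\rho^8\varphi(z)$. Hence
\begin{equation}\label{eq:escape}
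\E\bigl[|f(Z)-\bar f(Z)|^4\mid U=u\bigr]\le C\rho^8 .
\end{equation}
If $\theta=0$, the left side is zero.

\textbf{Proof of (i).} For a pair $(i,i')$, we have $|\bar f(Z_i)-\bar f(Z_{i'})|\le L(\rho+|\langle P_b\bs,W_i-W_{i'}\rangle|)$. The inner product is Gaussian with variance $2\theta^2$. Together with \eqref{eq:escape}, this proves (i).

\textbf{Proof of (ii).} Let $h(u)=\E[\bar f'(Z)\mid U=u]$, so that $|h|\le L$. Stein's identity gives $\E[\bar f(Z)W\mid U=u]=h(u)P_b\bs$. The cross terms in $\E_U[S_p\Xi_p]$ vanish by independence. With \eqref{eq:escape} and Cauchy--Schwarz in each direction, we get
\begin{equation}\label{eq:pairmean}
\Bigl\|\E_U[S_p\Xi_p]-\frac{h(U_i)+h(U_{i'})}2P_b\bs\Bigr\|\le C\rho^2 .
\end{equation}

Call a gap between consecutive samples in $I$ \emph{long} if it exceeds $\rho$. In the stated range of $\rho$, we can split $I$ into at most $n$ cells with lengths in $[\rho/4,\rho/2]$. Each long gap contains an empty cell, and different gaps contain different cells. The probability of at least $j$ empty cells is at most $n^j\exp(-jn\rho\varphi(A)/4)\le e^{-j}$. So, with probability at least $1-e^{-\lambda}$, there are at most $\lambda$ long gaps. Then all but $2\lambda+2$ samples in $I$ belong to exactly two pairs, and
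\[
\Bigl|\frac1n\sum_p\frac{h(U_i)+h(U_{i'})}2-\frac1n\sum_{i=1}^n\one_I(U_i)h(U_i)\Bigr|\le\frac{C\lambda}n .
\]
By Hoeffding's inequality, the second average is within $C\sqrt{\lambda/n}$ of $\E[\one_I(U)\bar f'(Z)]$ with probability at least $1-2e^{-\lambda}$.

It remains to compare this expectation with $c_I=\E[\one_I(Z)\bar f'(Z)]$. The two indicators differ only if $|U-Z|>\sqrt\rho$ or $Z$ is within $\sqrt\rho$ of an endpoint of $I$. Since $\E(U-Z)^2\le\rho^2$, this has probability $O(\sqrt\rho)$. Finally, $\|P_b\bs\|\le\rho$ and $\|P_b\bs-(\bs-b)\|=1-\langle b,\bs\rangle\le\rho^2/2$. Combining these bounds with \eqref{eq:pairmean} proves (ii). \qed

\section{Omitted Proofs of Section \ref{sec:alg}}\label{app:alg}
\subsection{Proof of Theorem \ref{thm:init}}
Fix a small $\chi\in(0,1)$, to be chosen in terms of $\theta,L,L_0$.

\textbf{Population moments.} We write $\E[T(Y)\mid X]=t_T(Z)+e_T(X)$ with $\E e_T^2\le\chi^2$. Under \Ind, take $e_T=0$ and $B=1$. Under \Mom, take $t_T=f$ for the first transform and $t_T=f^2+\sigma^2$ for the second. We use the elementary inequality
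\begin{equation}\label{eq:split}
(x+y)^2\one\{|x+y|>B\}\le4x^2\one\{|x|>B/2\}+4y^2\one\{|y|>B/2\}.
\end{equation}
For $B\ge1$, it gives
\[
|e_T|\le\E[Y^2\one\{|Y|>B\}\mid X]\le16f(Z)^4/B^2+4L_0^q(B/2)^{2-q}.
\]
So a large $B=B(\chi,L,L_0,q)$ suffices.

Let $a_{T,l}=\E[t_T(Z)H_l(Z)]$. Decomposing $X$ along $\bs$ gives
\[
\E[t_T(Z)X]=a_{T,1}\bs,\qquad\E[t_T(Z)(XX^\top-\Id_d)]=a_{T,2}\bs\beta^{\star\top}.
\]
By Cauchy--Schwarz, the corresponding terms with $e_T$ have norm at most $\sqrt2\chi$. The numbers $a_{T,l}$ are bounded in terms of $L$ alone. By Assumption \ref{as:detect}, $\lambda:=\sum_{T,l}a_{T,l}^2\ge L_0^{-2}$.

\textbf{Empirical moments.} Let $w$ be any random scalar with $|w|\le1$. By \eqref{eq:gtail}, the vector $wX$ satisfies \eqref{eq:tail} with $\varsigma=1$ and $M=3\sqrt{\log(1/\eta)}$. Apply Lemma \ref{lem:conc}, with $a$ large in terms of $L_0$, to
\[
w=1,\qquad w=T(Y)/B^2,\qquad w=\sqrt{T_\pm(Y)}/B,
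\]
where $T_\pm$ are the positive and negative parts of $T$. The case $w=1$ gives \eqref{eq:stable} with $s=1$, $k=\lceil a\eta n/4\rceil$ and $\gamma=C\sqrt{\eta\log(1/\eta)}$. The other cases, and Hoeffding's inequality for $\frac1n\sum_iT(Y_i)$, show that the clean versions of $v_T$ and $\mathbf M_T$ are within $CB^2\gamma$ of their expectations.

Treat each altered sample as one deletion and one insertion. By Lemma \ref{lem:filter}, passing from the clean sample to $R$ changes $\frac1n\sum T(y)x$ and $\frac1n\sum T(y)xx^\top$ by at most $CB^2\gamma$. The proof of that lemma shows that the two lists differ in at most $4k$ items, so $\frac1n\sum T(y)$ changes by at most $4B^2k/n$. For small $\eta$, all these errors are below $\chi$. For large $a$, the total failure probability is at most $\delta/4$.

We conclude that $\|\mathbf S-\lambda\bs\beta^{\star\top}\|\le C'\chi$, where $C'$ depends only on $L$ and $L_0$. The matrix $\mathbf S$ is positive semidefinite. From a Gaussian start, $O(\chi^{-1}\log(d/(\chi\delta)))$ power iterations give a unit vector with $\beta_0^\top\mathbf S\beta_0\ge(1-\chi)\|\mathbf S\|$, with probability at least $1-\delta/4$. Each iteration costs $O(nd)$. It follows that $\langle\beta_0,\bs\rangle^2\ge1-\chi-2C'L_0^2\chi$, and a small $\chi$ gives $\dist(\beta_0,\bs)\le\theta$. \qed

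\subsection{Proof of Theorem \ref{thm:score}}
No constant $C$ in this proof depends on $\alpha$, and those in Steps 1 and 2 do not depend on $a$. Put $M=3\alpha\rho/\eta$ and $\varsigma=\alpha\rho/\nu$, so that $\Delta=4\alpha\rho$. Since $\nu\le\sqrt\eta\le\alpha^2$, both noise classes satisfy
\begin{equation}\label{eq:scales}
\frac\rho{2\alpha}\le\tau\le\frac M3,\qquad\rho^2+\eta\tau^2\le M^2\eta,\qquad\frac{\rho^2}\tau+\eta\tau\le3\alpha\rho .
\end{equation}
For small $\alpha$, every admissible $\rho$ is in the range of Theorem \ref{thm:lin}.

Condition on $U_1,\dots,U_n$, fix a clean pair, and drop its subscript. Write $\E_X$ for expectation given all clean covariates. We claim that there are $\kappa\in[1/2,1]$ and $s_0\ge0$, depending only on the noise and $\tau$, such that
\begin{equation}\label{eq:moments}
|\E_X\psi(D)-\kappa S|\le C\Bigl(\frac{S^2}\tau+\eta\tau\Bigr),\qquad|\E_X\psi(D)^2-s_0|\le C(S^2+\eta\tau^2).
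\end{equation}
We also claim that, for large $a$, both the vector $G=\psi(D)\Xi$ and the scalar $\psi(D)$ satisfy \eqref{eq:tail} under $\E_U$. For the scalar, the tail condition is trivial because $|\psi|\le\tau<M$. For a unit vector $v\in b^\perp$, write $\Gamma=\langle\Xi,v\rangle\sim\mathcal N(0,1)$ and $\xi=\psi(D)\Gamma$. Note that $\xi^2/M^2\le\Gamma^2/9$.

\textbf{Step 1: the claims under \Mom.} Admissibility gives $\tau\ge\min\{\sigma\eta^{-1/2},K\eta^{-1/q}\}$. Hence, for $r=2$ or $r=q$,
\[
\E_XN=0,\qquad\E_XN^2=\sigma^2,\qquad\E_X|N|^r\le C\eta\tau^r .
\]
In particular, $\E_XD=S$ and $\E_XD^2=S^2+\sigma^2$. By \eqref{eq:split},
\[
\E_X[D^2\one\{|D|>\tau\}]\le4S^2+4(\tau/2)^{2-r}\,\E_X|N|^r\le C(S^2+\eta\tau^2).
\]
Both $\tau|\psi(D)-D|$ and $|\psi(D)^2-D^2|$ are at most $D^2\one\{|D|>\tau\}$. This proves \eqref{eq:moments} with $\kappa=1$ and $s_0=\sigma^2$.

Next, $\varsigma\ge\max\{\sigma,\rho\}$. By Theorem \ref{thm:lin}(i), $\E_U\xi^2\le\E_U[(S^2+\sigma^2)\Gamma^2]\le C\varsigma^2$, and likewise $\E_U\psi(D)^2\le C\varsigma^2$. If $|\xi|>M=3\tau$, then $|S\Gamma|>\tau$ or $|N\Gamma|>\tau$. Thus
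\[
\E_U\bigl[e^{\xi^2/M^2}\one\{|\xi|>M\}\bigr]\le\E_U\Bigl[e^{\Gamma^2/9}\Bigl(\frac{S^2\Gamma^2}{\tau^2}+\frac{|\Gamma|^r\,\E_X|N|^r}{\tau^r}\Bigr)\Bigr]\le C\Bigl(\frac{\rho^2}{\tau^2}+\eta\Bigr)\le C\eta .
\]
Here we used Cauchy--Schwarz, Theorem \ref{thm:lin}(i), and $\rho^2/\tau^2=\eta^2/\alpha^2\le\eta$.

\textbf{Step 2: the claims under \Ind.} Now $N$ is symmetric and independent of the covariates. With $\kappa=\E\cos(N/\tau)$ and $\kappa_2=\E\cos(2N/\tau)$,
\[
\E_X\psi(D)=\kappa\tau\sin(S/\tau),\qquad\E_X\psi(D)^2=\frac{\tau^2}2\bigl(1-\kappa_2\cos(2S/\tau)\bigr).
\]
Taylor's theorem gives \eqref{eq:moments} with $s_0=\tau^2(1-\kappa_2)/2$. Admissibility gives $\tau\ge12\sigma$, so $|N|\le\tau/2$ with probability at least $7/8$. Hence $\kappa\ge\frac78\cos\frac12-\frac18\ge\frac12$. The second-moment conditions hold because $|\psi|\le\tau\le\varsigma$. The tail condition follows from \eqref{eq:gtail}, because $M\ge3\tau\sqrt{\log(1/\eta)}$.

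\textbf{Step 3: the clean list.} Let $\cG=(G_p)_p$ be the list of vectors from the $m\le n$ clean pairs. Split the pairs by the parity of their position in the sorted order. Pairs in one class are disjoint, so their vectors are independent given the $U_i$. Apply Lemma \ref{lem:conc} in each class, to the vectors $G_p$ and to the scalars $\psi(D_p)$. Also apply Theorem \ref{thm:lin}(ii) with $\lambda=2a\bar d$. All conclusions hold with probability at least $1-5e^{-a\bar d}$, and this event depends only on the clean sample.

By \eqref{eq:moments}, \eqref{eq:scales}, Theorem \ref{thm:lin}(i), and Cauchy--Schwarz in each direction,
\begin{gather*}
\|\E_UG_p-\kappa\E_U[S_p\Xi_p]\|\le C\alpha\rho,\\
\|\E_UG_pG_p^\top-s_0P_b\|\le CM^2\eta,\qquad|\E_U\psi(D_p)^2-s_0|\le CM^2\eta .
\end{gather*}
Put $\bar s=\frac1n\sum_p\psi(D_p)^2$, with the sum over clean pairs. On the above event, $\Sigma(\cG)$ and $\bar sP_b$ are both within $CM\Delta$ of $(m/n)s_0P_b$. Since $M\Delta=12\alpha^2\rho^2/\eta$, we obtain
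\begin{gather}
\Bigl\|\frac1n\sum_pG_p-\kappa c_I(\bs-b)\Bigr\|\le C\alpha\rho+C\rho(\sqrt\rho+\nu)\le C\alpha\rho,\label{eq:cleanmean}\\
\|\Sigma(\cG)-\bar sP_b\|\le\frac{C\alpha^2\rho^2}\eta,\qquad\max_{J\subseteq\cG,\ |J|\le3k}\|\Sigma(J)\|\le\frac{C\alpha^2\rho^2}\eta .\label{eq:cleanstable}
\end{gather}

\textbf{Step 4: contamination.} The clean $U_i$ are almost surely distinct. Deleting a sample destroys at most two pairs and creates at most one. Inserting a sample destroys at most one pair and creates at most two. So, for every adversary, $\cG'$ arises from $\cG$ by at most $3\epsilon n\le k$ deletions and at most $3\epsilon n$ insertions. In particular, $|\hat s-\bar s|\le3\epsilon\tau^2\le M^2\eta$. By \eqref{eq:cleanstable}, condition \eqref{eq:stable} holds in $b^\perp$ with $s=\hat s$ and $\gamma=a'\alpha^2\rho^2/\eta$, once $a'$ is large.

By Lemma \ref{lem:filter}, the output of \textsc{Score} is within $C\sqrt{\gamma k/n}\le C\alpha\rho$ of $\frac1n\sum_pG_p$, except with probability $\delta'+e^{-k/2}\le\delta'+e^{-a\bar d/8}$. Together with \eqref{eq:cleanmean}, this proves \eqref{eq:oracle}. \qed

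\subsection{Proof of Corollary \ref{cor:sign}}
The odd part of $f$ is nonzero. So there is an odd Lipschitz function $h$ with $|h|\le1$ and $\mu:=\E[f(Z)h(Z)]>0$. Choose $B=4(L^2+L_0^2)/\mu$, so that $\E|Y-\clip_B(Y)|\le\E Y^2/B\le\mu/4$. For small $\eta$, Hoeffding's inequality and Lemma \ref{lem:conc} give, with probability at least $1-\delta$,
\[
V:=\frac1n\sum_i\clip_B(Y_i)h(Z_i)\ge\frac\mu2,\qquad\Bigl\|\frac1n\sum_iX_iX_i^\top\Bigr\|\le4 .
\]
Suppose that $\|\hat\beta-s\bs\|=\dist(\hat\beta,\bs)$ with $s\in\{\pm1\}$. The statistic $\frac1n\sum_i\clip_B(y_i)h(x_i^\top\hat\beta)$ differs from $sV$ by at most $2B\epsilon+2B\operatorname{Lip}(h)\dist(\hat\beta,\bs)$. By Theorem \ref{thm:main}, this is below $\mu/2$ when $c$ is small. The statistic then has sign $s$, and we output $s\hat\beta$. \qed

\section{Omitted Proofs of Section \ref{sec:lb}}\label{app:lb}
\subsection{Proof of Theorem \ref{thm:minimax}}
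Let $\beta_1,\beta_2$ be unit vectors at distance $\theta\le1$, so that $\dist(\beta_1,\beta_2)=\theta$. Put $f_j=f(X^\top\beta_j)$. If $\hat f_l$ are the normalized Hermite coefficients of $f$, then
\begin{equation}\label{eq:herm}
\E(f_1-f_2)^2=2\sum_l\hat f_l^2\bigl(1-\langle\beta_1,\beta_2\rangle^l\bigr)\le\theta^2\sum_ll\hat f_l^2=\theta^2\ell^2 .
\end{equation}

\textbf{Hiding a shift in a rare atom.} For $t\in\R$, let
\[
p(t)=2\max\bigl\{t^2/\sigma^2,\ (|t|/K)^{q/(q-1)}\bigr\}.
\]
Suppose that $p=p(t)\le1/8$, so that $|t|\le\sigma/4$. Put $v=(\sigma^2+t^2-t^2/p)/(1-p)$, which lies in $[\sigma^2/2,8\sigma^2/7]$. For $h\ge\sqrt v$, let $S_h$ be the symmetric law on $\{0,\pm h\}$ with variance $v$. Define
\[
Q_t=(1-p)S_h+p\,\delta_{t/p}.
\]
For $t=0$, this means $v=\sigma^2$ and $Q_0=S_h$. For every $h$, the law $Q_t$ has mean $t$ and variance $\sigma^2$.

Consider its $q$-th absolute central moment. The atom contributes at most $|t|^qp^{1-q}\le K^q/2$. At $h=\sqrt v$, the symmetric part contributes at most $(\sqrt{8/7}+1/4)^q\sigma^q\le K^q/2$, because $K\ge2\sigma$. The moment is continuous in $h$ and tends to infinity, because $q>2$. We take the smallest $h$ at which it equals $K^q$.

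\textbf{Two instances.} Let $t=(f_1-f_2)/2$. Where $p(t)\le1/8$, draw $\xi\sim Q_t$. Set $Y=(f_1+f_2)/2+\xi$ in the first instance and $Y=(f_1+f_2)/2-\xi$ in the second. Elsewhere, set $Y=f_j+\zeta$ with $\zeta\sim Q_0$ in instance $j$. Then instance $j$ has index $\beta_j$ and satisfies \Mom\ with equality.

Since $S_h$ is symmetric, the conditional laws of $Y$ are at total variation distance at most $p(t)$ in the first case. In the second case the distance is at most $1\le8p(t)$. By Jensen's inequality and \eqref{eq:herm}, the laws of $(X,Y)$ are at distance at most
\[
8\,\E p(t)\le16\Bigl(\frac{\theta\ell}{2\sigma}\Bigr)^2+16\Bigl(\frac{\theta\ell}{2K}\Bigr)^{q/(q-1)}.
\]
This is at most $\epsilon/4$ if $\theta\ell\le\frac1{40}\min\{\sigma\sqrt\epsilon,K\epsilon^{1-1/q}\}$.

Couple the two samples point by point. By Markov's inequality, they differ in at most $\epsilon n$ places with probability at least $3/4$. On that event, the adversary of the second instance replaces its sample by the first. The adversary of the first instance does nothing. The observed datasets then agree with probability at least $3/4$. So, on one of the two instances, any estimator has error at least $\theta/2$ with probability at least $3/8$.

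\textbf{Gaussian noise.} Independent $\mathcal N(0,\sigma^2)$ noise belongs to \Ind. It also belongs to \Mom, because $K\ge\sqrt q\,\sigma$. By \eqref{eq:herm}, indices at distance $\theta$ give single-sample laws with Kullback--Leibler divergence at most $\theta^2\ell^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\theta\ell/(2\sigma)$. The coupling above then gives the term $\sigma\epsilon/\ell$ under \Ind.

For large $d$, a spherical cap of radius $\theta\le1/2$ contains $e^{cd}$ points that are $c\theta$-separated. Fano's inequality with $\theta=c'\min\{1,\sigma\sqrt{d/n}/\ell\}$ gives the statistical term. For bounded $d$, Le Cam's two-point bound gives it. The larger of the two terms is at least half their sum. \qed

\subsection{Proof of Proposition \ref{prop:red}}
Let $\lambda(t)=e^{-|t|/\sigma}/(2\sigma)$ be the Laplace density, which satisfies \Ind. For each input point $G$, draw $U\sim\mathcal N(0,1)$ and $\xi\sim\lambda$ independently. Output $X=(U,\sgn(\xi)G)$ and $Y=U+\xi$. If $G\sim\mathcal N(\mu,\Id_{d-1})$, the output has density
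\[
\lambda(y-u)\exp\bigl(\sgn(y-u)\langle\mu,w\rangle-\|\mu\|^2/2\bigr)
\]
with respect to standard Gaussian measure in $x=(u,w)$ and Lebesgue measure in $y$.

The linear model $Y=U+\sigma\langle\mu,W\rangle+\zeta$, with standard Gaussian $(U,W)$ and $\zeta\sim\lambda$, has density $\lambda(y-u-\sigma\langle\mu,w\rangle)$. Since $|\xi-t|\ge|\xi|-\sgn(\xi)t$, this is at most $e^{\|\mu\|^2/2}$ times the previous density. The total variation distance is therefore at most $\|\mu\|^2/2\le\epsilon/2$. By coupling and Chernoff's bound, at most $\epsilon n$ further points differ from a clean sample of the linear model, except with probability $e^{-\epsilon n/6}$.

The index of the linear model is $\bs=(1,\sigma\mu)/\|(1,\sigma\mu)\|$, whose first coordinate is at least $1/\sqrt2$. The map $\beta\mapsto(\beta_2,\dots,\beta_d)/(\sigma\beta_1)$ is even and sends $\bs$ to $\mu$. It is $O(1/\sigma)$-Lipschitz within distance $1/4$ of $\bs$. \qed

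\subsection{Proof of Theorem \ref{thm:sq}}
\textbf{Step 1: dual functions.} The functions $H_1,H_2,fH_1,fH_2$ are linearly independent modulo null sets. Otherwise $fg_1=g_2$ almost everywhere, with $g_1,g_2\in\operatorname{span}(H_1,H_2)$ and $g_1\ne0$. The polynomial $g_1$ has a real root. Since $f$ is locally integrable, $g_2$ vanishes at that root. As $H_1$ and $H_2$ have no common root, the elements of their span that vanish at a given point form a line. So $g_2$ is a multiple of $g_1$, and $f$ is constant, a contradiction.

For large $B$, the Gram matrix of these four functions on $E=\{z:|z|\le B,\ |f(z)|\le B\}$ is therefore invertible. Hence there are bounded functions $h_1,h_2,m$, vanishing outside $E$, such that for $j,l\in\{1,2\}$,
\begin{equation}\label{eq:dual}
\E[h_jH_l]=\one\{j=l\},\qquad\E[(f^3+m)H_l]=0,\qquad\E[(f^4+4fm)H_l]=0 .
\end{equation}

\textbf{Step 2: a first conditional density.} For $s\ge B$, let $p_s(t)=\frac8{3\pi s}(1+t^2/s^2)^{-3}$. This density has variance $\sigma^2=s^2/3$ and fourth moment $s^4=9\sigma^4$. Fix a bounded odd function $\phi$, supported in $[-1,1]$, with $\int t\phi(t)\,dt=0$ and $\int t^3\phi(t)\,dt=1$. Put
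\[
\pi_0(y\mid z)=p_s(y-f(z))+m(z)\,s^{-4}\phi\Bigl(\frac{y-f(z)}s\Bigr).
\]
Its moments about $f(z)$ of orders $0,\dots,4$ are $1,0,\sigma^2,m(z),9\sigma^4$. Its moments about zero are therefore
\[
1,\quad f,\quad f^2+\sigma^2,\quad f^3+3\sigma^2f+m,\quad f^4+6\sigma^2f^2+4fm+9\sigma^4 .
\]
All five are orthogonal to $H_1$ and $H_2$, by $\Lambda(f)=0$ and \eqref{eq:dual}. By Fubini's theorem, the functions $w_l(y)=\E[H_l(Z)\pi_0(y\mid Z)]$ have vanishing moments of orders $0,\dots,4$.

\textbf{Step 3: removing the correlation.} Define
\[
\pi(y\mid z)=\pi_0(y\mid z)-h_1(z)w_1(y)-h_2(z)w_2(y).
\]
It has the same moments as $\pi_0$ up to order four. By \eqref{eq:dual}, $\E[H_l(Z)\pi(y\mid Z)]=0$ for every $y$ and for $l=1,2$. If $\pi\ge0$, then drawing $Y$ from $\pi(\cdot\mid Z)$ gives the required noise moments, and $\E[H_1(Z)\mid Y]=\E[H_2(Z)\mid Y]=0$.

\textbf{Step 4: positivity.} The inequality $\sqrt{1+(x+t)^2}\le(1+|t|)\sqrt{1+x^2}$ gives
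\[
(1+|t|/s)^{-6}\le p_s(y-t)/p_s(y)\le(1+|t|/s)^6 .
\]
The term of $\pi_0$ containing $\phi$ vanishes unless $z\in E$ and $|y|\le2s$, and there $p_s(y)\ge c/s$. Hence
\[
\sup_y\Bigl|\frac{\pi_0(y\mid z)}{p_s(y)}-1\Bigr|\le e_s(z):=\Bigl(1+\frac{|f(z)|}s\Bigr)^6-1+\frac C{s^3}.
\]
As $s\to\infty$, $e_s\to0$ uniformly on $E$. Since $\E H_l=0$, we also have $\sup_y|w_l(y)|/p_s(y)\le\E[|H_l|e_s]$. This tends to zero by dominated convergence, because $\E f^8<\infty$. So $\pi(y\mid z)/p_s(y)\to1$ uniformly over $y\in\R$ and $z\in E$. For $z\notin E$, we have $\pi(y\mid z)=p_s(y-f(z))>0$. Thus $\pi>0$ for all large $s$. \qed

\end{document}
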